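# Slice Selection for t-Product Based Decompositions of Sparse Tensors and the Prime Factors of the Tube Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Third order tensors arising in imaging and in event data often have very long tubes with few nonzero entries. The t-CX and t-CUR decompositions suit such data, since they are built from actual slices. We ask whether sparsity also limits the number of slices required. Consider a tensor of tubal rank $r$ whose tubes have length $n$ and at most $s$ nonzero entries each, in arbitrary positions. Dense tubes can force about $rn/2$ slices. We show that for fixed $r,s$ with $rs\ge4$, the number needed for an exact decomposition is polynomially equivalent to $1+\nu(n)$, where $\nu(n)$ counts the prime factors of $n$ left after deleting its most frequent prime. It is therefore bounded when $n$ is a prime power, and always polylogarithmic. For rational data of tubal rank one and $n$ free of small primes, we determine it exactly. Relative error approximation behaves differently. For every large $n$, including primes, it requires $\Omega((\log n/\log\log n)^{\lfloor\log_2 rs\rfloor})$ slices, although a sublinear number always suffices.

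## 1. Introduction

Multi-way arrays are a standard model for images, videos and spectra. Among their factorizations, the t-SVD of Kilmer and Martin [13] treats a tensor in $\mathbb R^{n_1\times n_2\times n}$ as a matrix of tubes that multiply by circular convolution. Its factors are in general dense. Partly for this reason, Tarzanagh and Michailidis [17] introduced the t-CX and t-CUR decompositions, which use lateral and horizontal slices of the data. They applied them to mass spectrometry images with tubes of length up to $500{,}000$.

### 1.1. Third order tensors with sparse tubes

The Fourier transform turns a tensor into $n$ matrices, and the selected slices must serve all of them. Consider the lateral slices $e_i\otimes(\cos(2\pi kt/n))_t$ for $1\le i\le r$ and $0\le k\le n/2$. They form a tensor of tubal rank $r$, and an exact t-CX decomposition needs all $r(\lfloor n/2\rfloor+1)$ of them. Hence a sample size independent of $n$, as stated in the closing remark of [17, Section 3], requires some assumption on the data.

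This example has dense tubes. We call a tensor **$s$-sparse** if each tube has at most $s$ nonzero entries, whose positions may vary freely from tube to tube. Examples are spectra reduced to their peaks, multipath impulse responses, and time-stamped interactions. Our question is the following.

> Does a sparse tensor admit a t-CX or t-CUR decomposition whose number of slices does not depend on the tube length?

### 1.2. Main Contributions

The answer depends on the accuracy requested. Fix $r$ and $s$. All bounds below are independent of $n_1,n_2$ and use no coherence assumption.

- **Exact decomposition: it depends on the factorization of $n$.** For $rs\ge4$, the number of slices is bounded along a sequence of tube lengths if and only if $\nu(n)$ is bounded (Theorem 3.3). For rational data with $r=1$, and $n$ without prime factors up to $s$, it equals the size of a largest antichain of divisors of $n$ having at most $\log_2 s$ distinct prime factors (Theorem 3.5).
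- **Relative error: only if $r=s=1$.** In every other case the number of slices tends to infinity with $n$, however $n$ factors (Theorem 4.2). It is always sublinear in $n$ (Theorem 4.4).
- **Additive error: always.** Here $\lceil rs/\epsilon\rceil$ slices suffice (Proposition 4.1).

We do not determine the precise growth rates in general. The remaining gaps are stated in Section 5.

### 1.3. Related work on slice selection

Existing guarantees for tubal slice selection depend on the singular vectors at each frequency. Su, You, Cai and Huang [15] bound the sample size for exact t-CUR under incoherence. Ahmadi-Asl et al. [1] extend discrete empirical interpolation to the t-product, with errors governed by the conditioning of the selection. Akdodshoev, Leplat and Ahmadi-Asl [2] analyze adaptive randomized pivoting under a frequency alignment assumption. Without such assumptions, selecting separately at each frequency gives a bound linear in $n$. We are not aware of earlier bounds that use sparsity of the tubes.

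Our exact results rest on theorems of Mann [14] and Evertse [6] on sums of roots of unity. Filaseta and Schinzel [7] used such relations to study cyclotomic factors of sparse polynomials. The quantity we bound is an instance of non-redundancy in the sense of constraint satisfaction [3]. For approximation, we use the sampling estimates of [8, 4], the random subset argument of Katz and Trevisan [12] for locally decodable codes, and the idea of short relations from Cayley graph sparsification [11]. Proposition 4.5 adapts Efremenko's codes [5].

Section 2 fixes notation. Section 3 treats exact decompositions, Section 4 treats approximate ones, and Section 5 concludes. All proofs are given in the Appendix.

## 2. Mathematical preliminaries

**Arithmetic functions.** Let $n\ge2$, and let $v_p(n)$ be the exponent of the prime $p$ in $n$. We write $\omega(n)$ for the number of distinct prime factors, $\tau(n)$ for the number of divisors, and
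$$\nu(n)=\sum_p v_p(n)-\max_p v_p(n).$$
Thus $\nu(n)\le\log_2n$, and $\nu(n)=0$ exactly for prime powers. Let $W_d(n)$ be the largest size of a set of divisors of $n$, none dividing another, each having at most $d$ distinct prime factors.

**Sparse polynomials.** Let $\mu_n$ be the group of $n$-th roots of unity. A *$q$-nomial* is a function $f(z)=\sum_{t\in T}a_tz^t$ on $\mu_n$, with $T\subset\mathbb Z_n$, $|T|\le q$ and $a_t\in\mathbb C$.

### 2.1. Tensor basics

The Fourier slices of $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$ are the matrices
$$A(z)=\sum_{t=0}^{n-1}\mathcal A_{::,t+1}z^t,\qquad z\in\mu_n .$$
The t-product $*$ and the pseudoinverse $\dagger$ act separately at each $z$. The tubal rank is $\max_z\operatorname{rank}A(z)$. If $\mathcal A$ is $s$-sparse, every $k\times k$ minor of $A(z)$ is a $q_k$-nomial, where
$$q_k=k!\,s^k.$$

For $S\subset[n_2]$, let $\mathcal C=\mathcal A_{:S:}$. Denote by $\operatorname{err}_S(z)$ the squared Frobenius error of projecting $A(z)$ onto the span of its columns in $S$. Denote by $\operatorname{tail}_r(z)$ the squared error of its best rank $r$ approximation. If $\mathcal A_r$ is the truncated t-SVD, Parseval's identity gives
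$$\|\mathcal A-\mathcal C*\mathcal C^\dagger*\mathcal A\|_F^2=\frac1n\sum_z\operatorname{err}_S(z),\qquad \|\mathcal A-\mathcal A_r\|_F^2=\frac1n\sum_z\operatorname{tail}_r(z).\tag{2.1}$$
We call $S$ *exact* if $\operatorname{err}_S(z)=0$ for every $z$.

### 2.2. Roots of unity and set systems

We use three published results.

**Theorem 2.1 (Evertse [6]).** *Let $a_1,\dots,a_k$ be nonzero complex numbers. The equation $\sum_i a_i\zeta_i=1$ has at most $(k+1)^{3(k+1)^2}$ solutions in roots of unity for which no nonempty subsum on the left vanishes.*

**Theorem 2.2 (Mann [14]).** *Suppose $\sum_{i=1}^k a_i\zeta_i=0$, with nonzero rationals $a_i$ and roots of unity $\zeta_i$, and that no proper nonempty subsum vanishes. Then $(\zeta_i/\zeta_j)^P=1$ for all $i,j$, where $P$ is the product of the primes up to $k$.*

**Theorem 2.3 (Grolmusz [9]).** *There is $c_0>0$ such that, for all large $h$, an $h$-element set has at least $\exp(c_0(\log h)^2/\log\log h)$ subsets $X_i$ with $|X_i\cap X_j|\equiv0\pmod 6$ if and only if $i=j$.*

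## 3. Exact Tensor Low Rank Decompositions

### 3.1. Slice-based exact CUR decomposition

Let $c(r,s,n)$ be the least integer $c$ such that every real $s$-sparse tensor of tube length $n$ and tubal rank at most $r$ has an exact set of at most $c$ lateral slices. Define $c_{\mathbb Q}(r,s,n)$ in the same way for rational entries. Our upper bounds apply to every inclusion-minimal exact set, and so to the following procedure.

> **Algorithm 1.** Exact t-CUR by slice elimination.
>
> 1. Compute $A(z)$ for $z\in\mu_n$. Set $S=[n_2]$ and $I=[n_1]$.
> 2. Visit each index of $S$, and then each index of $I$. Delete it if afterwards $\operatorname{rank}A(z)_{I,S}=\operatorname{rank}A(z)$ still holds for every $z$.
> 3. Return $\mathcal C=\mathcal A_{:S:}$, $\mathcal U=(\mathcal A_{IS:})^\dagger$ and $\mathcal R=\mathcal A_{I::}$.

The analysis reduces to scalar polynomials.

**Definition 3.1.** Functions $f_1,\dots,f_N$ on $\mu_n$ are *irredundant* if there are *witnesses* $z_1,\dots,z_N\in\mu_n$ such that $f_j(z_i)\ne0$ exactly when $i=j$. Let $H(q,n)$ be the largest size of an irredundant family of $q$-nomials.

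**Lemma 3.2.** *With $B=q^{3q^2+q}$,*
$$H(q,n)\le3\,(B^2)!\,(1+\nu(n))^B .$$

**Theorem 3.3.** *Let $d=\lfloor\log_2(rs)\rfloor$.*

1. *If $\mathcal A$ is $s$-sparse with tubal rank at most $r$, then Algorithm 1 gives $\mathcal A=\mathcal C*\mathcal U*\mathcal R$ with $|S|,|I|\le r^2H(q_r,n)$.*
2. *We have $c(r,s,n)\ge c_{\mathbb Q}(r,s,n)\ge W_d(n)$. Moreover $W_d(n)\ge\binom{\omega(n)}d$, and $W_d(n)\ge1+\nu(n)$ if $d\ge2$.*

Combining the last two statements gives the characterization announced in Section 1.2.

**Corollary 3.4.** *If $rs\ge4$, there are constants $C,B$ depending only on $r,s$ such that, for every $n$,*
$$1+\nu(n)\le c(r,s,n)\le C\,(1+\nu(n))^B .$$

**Remark.** For prime $n$, a nonzero $q$-nomial has at most $q-1$ zeros in $\mu_n$ [16]. Hence $H(q,n)\le q$ and $c(r,s,n)\le r^2q_r$. This argument fails for other prime powers. For $n=2^k$, the binomial $1-z^{n/2}$ vanishes at half of the frequencies, yet the number of slices remains bounded.

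### 3.2. Running time of slice elimination

In exact arithmetic, Algorithm 1 uses one Fourier transform of the tensor and $O((n_1+n_2)n)$ matrix rank computations. It needs neither $s$ nor the factorization of $n$.

### 3.3. Tensors with rational entries

Integer and floating point data are rational. For them the exponent is much smaller.

**Theorem 3.5.** *Write $n=n'n''$, where the prime factors of $n'$ are at most $q_r$ and those of $n''$ exceed $q_r$. Then*
$$c_{\mathbb Q}(r,s,n)\le r^2\,\tau(n')\,W_{\lfloor\log_2q_r\rfloor}(n'').$$
*In particular, if $n$ has no prime factor up to $s$, then*
$$c_{\mathbb Q}(1,s,n)=W_{\lfloor\log_2s\rfloor}(n).$$

For squarefree $n$, the factor $\tau(n')$ is bounded in terms of $r$ and $s$. Therefore $c_{\mathbb Q}(1,s,n)=\Theta_s(\omega(n)^{\lfloor\log_2s\rfloor})$ for all squarefree $n$. Each doubling of $s$ raises the exponent by one.

## 4. Approximate Tensor Low Rank Decompositions

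In this section $\mathcal A$ is $s$-sparse and may have any tubal rank.

### 4.1. Guarantees independent of the tube length

A sparse tube cannot concentrate its energy on a few frequencies. This allows norm sampling to serve all of them at once.

**Proposition 4.1.**

1. *If $\mathcal C$ consists of $c$ lateral slices drawn independently with probabilities $\|\mathcal A_{:j:}\|_F^2/\|\mathcal A\|_F^2$, then*
$$\mathbf E\|\mathcal A-\mathcal C*\mathcal C^\dagger*\mathcal A\|_F^2\le\|\mathcal A-\mathcal A_r\|_F^2+\frac{rs}{c}\|\mathcal A\|_F^2 .$$
2. *If $s=1$, some set of at most $1+\lceil4/\epsilon\rceil$ slices has squared error at most $(1+\epsilon)\|\mathcal A-\mathcal A_1\|_F^2$.*

### 4.2. Lower bounds for relative error

Corollary 3.4 suggests padding the tubes to a prime power length. This does not help once the data are noisy. The reason is that $\mu_n$ passes close to every root of unity of small order, whether or not that order divides $n$.

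**Theorem 4.2.** *Let $rs\ge2$ and $d=\lfloor\log_2(rs)\rfloor$. For every sufficiently large $n$, there is a real $s$-sparse tensor such that*
$$\|\mathcal A-\mathcal C*\mathcal C^\dagger*\mathcal A\|_F^2\le\sqrt n\,\|\mathcal A-\mathcal A_r\|_F^2$$
*requires $\mathcal C$ to contain at least $c_d(\log n/\log\log n)^d$ lateral slices. Here $c_d>0$ depends only on $d$.*

### 4.3. Upper bounds for relative error

For a finite family $(g_a)$ of $q$-nomials, put
$$\sigma_a=\max_{z\in\mu_n}\frac{|g_a(z)|^2}{\sum_b|g_b(z)|^2},$$
with $0/0=0$. Let $\sigma(q,n)$ be the supremum of $\sum_a\sigma_a$ over all such families. It measures the cost of using one sampling distribution at every frequency.

**Lemma 4.3.** *We have $\sigma(q,n)\le4n^{1-1/q}$ and $\sigma(2,n)\le16(1+\log_2n)^2$.*

**Theorem 4.4.** *Let $\mathcal A$ be $s$-sparse and $0<\epsilon\le1$.*

1. *There is a set $S$ of $O(r^2\epsilon^{-1}n^{1-1/q_{r+1}}\log n)$ slices with $\operatorname{err}_S(z)\le(1+\epsilon)\operatorname{tail}_r(z)$ for every $z$.*
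2. *If $rs=2$, there is a set $S$ of $O(\log^3n)$ slices with $\operatorname{err}_S(z)\le2(r+1)\operatorname{tail}_r(z)$ for every $z$.*

By (2.1), the same factors hold for the tensor error. Thus for $rs=2$, the number of slices needed for the factor $2(r+1)$ is $(\log n)^{\Theta(1)}$. For larger $rs$, no polylogarithmic number gives a guarantee at every frequency.

**Proposition 4.5.** *Let $rs\ge6$. For all large $n$, there is a real $s$-sparse tensor for which any $S$ satisfying $\operatorname{err}_S(z)\le2\operatorname{tail}_r(z)$ for every $z$ has*
$$|S|\ge\exp\big(c_1(\log\log n)^2/\log\log\log n\big),$$
*where $c_1>0$ is an absolute constant.*

**Remark.** The t-product extends to other group rings, as noted in [17], but the polylogarithmic bound of Corollary 3.4 does not. Take the sets $X_j$ of Theorem 2.3, and let tube $j$ be the indicator of the subgroup of $\mathbb Z_6^h$ generated by $\mathbf 1_{X_j}$. It is 6-sparse. Its transform at the character indexed by $\mathbf 1_{X_i}$ is nonzero exactly when $i=j$. So a tensor with one row of these tubes needs all of its lateral slices, and their number is superpolynomial in $h$.

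## 5. Conclusion

Sparsity of the tubes removes the linear dependence of slice selection on the tube length. What remains is governed by the prime factors of the length for exact decompositions, and by its size for relative error.

Two quantitative gaps are left open. For exact decompositions of real data, and of rational data with $r\ge2$, our upper exponents generally exceed the lower exponent $\lfloor\log_2rs\rfloor$. The constants for real data are also very large. For relative error in the tensor Frobenius norm with $rs\ge3$, we do not know whether polylogarithmically many slices suffice.

## Appendix

### A.1. Proof of Lemma 3.2

**Step 1: the zero set of a $q$-nomial is a union of at most $B$ cosets.** Suppose $f(z)=0$. Partition the nonzero terms of $f(z)$ into minimal vanishing subsums. In a block of $k$ terms, choose one exponent $t_0$ and divide by $-a_{t_0}z^{t_0}$. By Theorem 2.1, the tuple $(z^{t-t_0})_t$ for that block has at most $k^{3k^2}$ possible values.

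There are at most $q^q$ partitions. For each, there are at most $q^{3q^2}$ choices of tuples for all blocks together. The points of $\mu_n$ that realize a given choice form a coset of a subgroup, or the empty set, and all of them are zeros of $f$.

**Step 2: enlarging the cosets.** Let $f_1,\dots,f_N$ be irredundant with witnesses $z_j$, and assume $N\ge2$. Every subgroup of $\mu_n$ is an intersection of subgroups $\mu_{n/p^a}$ with $1\le a\le v_p(n)$. Hence a coset that misses $z_j$ lies in a coset of some $\mu_{n/p^a}$ that also misses $z_j$. Allowing repetitions, we obtain cosets $C_{j,1},\dots,C_{j,B}$ of such subgroups with
$$z_i\in C_{j,1}\cup\dots\cup C_{j,B}\iff i\ne j .$$

Fix a prime $p_0$ with $v_{p_0}(n)$ maximal. Give a coset of $\mu_{n/p^a}$ the label $p^a$ if $p\ne p_0$, and the label $\star$ if $p=p_0$. There are $1+\nu(n)$ labels. It suffices to show that fewer than $3(B^2)!$ indices share any one sequence of $B$ labels.

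**Step 3: counting one class.** Suppose a class has at least $3(B^2)!$ indices. Color each pair $i<j$ in it by some $(b,b')$ with $z_i\in C_{j,b}$ and $z_j\in C_{i,b'}$. By the classical Ramsey bound, an edge coloring of the complete graph on $3\cdot K!$ vertices with $K$ colors has a monochromatic triangle. Let $i<j<k$ be one, of color $(b,b')$.

The cosets $C_{j,b}$ and $C_{k,b}$ both contain $z_i$, but only the second contains $z_j$. They are therefore cosets of different subgroups, so position $b$ has label $\star$. Likewise $C_{i,b'}$ and $C_{j,b'}$ both contain $z_k$, but only the first contains $z_j$. So position $b'$ also has label $\star$.

Let $\rho(z,w)$ be the exponent of $p_0$ in the order of $z/w$. If a coset labelled $\star$ contains $z$ and $w$ but not $y$, then $\rho(z,w)<\rho(w,y)$. Applied to $C_{k,b}$, this gives $\rho(z_i,z_j)<\rho(z_j,z_k)$. Applied to $C_{i,b'}$, it gives the reverse strict inequality, a contradiction. ∎

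### A.2. Proof of Theorem 3.3

*Part 1.* For each $k\le r$, consider all $k\times k$ minors of $A(z)$. Choose a minimal subfamily with the same common zeros in $\mu_n$. By minimality it is irredundant, so it has at most $H(q_r,n)$ members.

The chosen minors involve at most $\sum_{k\le r}kH(q_r,n)\le r^2H(q_r,n)$ columns. If $A(z)$ has rank $k\ge1$, some chosen $k\times k$ minor is nonzero at $z$. Hence these columns form an exact set.

The set $S$ returned by Algorithm 1 is an inclusion-minimal exact set. Applying the preceding bound to $\mathcal A_{:S:}$ gives $|S|\le r^2H(q_r,n)$. The same argument for the rows of $\mathcal A_{:S:}$ bounds $|I|$. Finally, any matrix $M$ with $\operatorname{rank}M_{I,S}=\operatorname{rank}M$ satisfies $M=M_{:,S}M_{I,S}^\dagger M_{I,:}$ [10]. We apply this at each $z$.

*Part 2.* Let $\mathcal D$ be a set of divisors attaining $W_d(n)$. For $m\in\mathcal D$, define
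$$f_m(z)=\prod_{p\mid m}\Big(1-z^{\,n/p^{\,v_p(n)-v_p(m)+1}}\Big).$$
The factor for $p$ is nonzero exactly when $v_p(\operatorname{ord}z)\ge v_p(m)$. Thus $f_m(z)\ne0$ if and only if $m$ divides $\operatorname{ord}z$.

Each $f_m$ has integer coefficients and at most $2^d\le rs$ terms. Write it as a sum of $r$ polynomials with at most $s$ terms each, and use these as the entries of column $m$. The resulting $r\times|\mathcal D|\times n$ tensor is $s$-sparse and has tubal rank at most $r$. At a point $z$ of order $m$, column $m$ has nonzero sum, while all other columns have sum zero. So every column belongs to every exact set.

The products of $d$ distinct primes dividing $n$ give $W_d(n)\ge\binom{\omega(n)}d$. Now let $e=v_{p_0}(n)$ be the largest exponent. Consider $p_0^e$ together with the divisors $p_0^{e-i}p^i$ for $p\ne p_0$ and $1\le i\le v_p(n)$. These $1+\nu(n)$ divisors are distinct, and each has $e$ prime factors counted with multiplicity. Hence none divides another, and $W_2(n)\ge1+\nu(n)$. ∎

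### A.3. Proof of Theorem 3.5

Put $q=q_r$. By the argument of A.2, it suffices to bound an irredundant family of rational $q$-nomials by $\tau(n')W_{\lfloor\log_2q\rfloor}(n'')$. Whether a rational polynomial vanishes at a root of unity depends only on the order of that root. Fix $a\mid n'$ and a root of unity $u$ of order $a$.

**Claim.** *Let $m\mid n''$. If a rational $q$-nomial $f$ vanishes at order $am$, then it vanishes at order $am'$ for every $m'\mid m$.*

Let $w$ have order $m$, and split $f(uw)$ into minimal vanishing subsums. For exponents $t,t'$ in one subsum, Theorem 2.2 gives $(uw)^{P(t-t')}=1$, where $P$ is the product of the primes up to $q$. Since $m$ is coprime to $aP$, we get $w^{t-t'}=1$. Each subsum therefore also vanishes at $uw^k$ for every $k$. This proves the claim.

Now consider the members $f_j$ whose witness has order $am_j$ with $m_j\mid n''$. Let $d_j$ be a divisor of $m_j$, minimal under divisibility, such that $f_j$ does not vanish at order $ad_j$.

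Suppose $d_j\mid d_i$ for some $i\ne j$. Then $d_j\mid m_i$, and $f_j$ vanishes at order $am_i$. The claim makes it vanish at order $ad_j$, a contradiction. So the $d_j$ are distinct and none divides another.

It remains to show that $2^{\omega(d_j)}\le q$. Write $f_j=\sum_ta_tz^t$, and define on $\mathbb Z_{d_j}$
$$g(b)=\sum_{t\equiv b \ (\mathrm{mod}\ d_j)}a_tu^t .$$
This function has at most $q$ nonzero values, and its Fourier transform is $w\mapsto f_j(uw)$ on $\mu_{d_j}$. It is not identically zero. By minimality of $d_j$, its transform vanishes on $\mu_{d_j/p}$ for each prime $p\mid d_j$. Hence $g$ sums to zero over every coset of the subgroup of order $p$.

These subgroups generate a copy of $\prod_{p\mid d_j}\mathbb Z_p$. Restrict $g$ to a coset of it on which $g$ is not identically zero. We obtain a nonzero array of dimension $\omega(d_j)$ whose axis-parallel lines all sum to zero. In positive dimension, such an array has at least two nonzero parallel layers, each of the same kind. By induction it has at least $2^{\omega(d_j)}$ nonzero entries.

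Summing over the $\tau(n')$ choices of $a$ gives the upper bound. The equality for $r=1$ follows from $q_1=s$, $n'=1$ and Theorem 3.3. ∎

### A.4. Proof of Proposition 4.1

We first recall two matrix facts from [8, 4]. Let $M$ have columns $m_i$. For a column set $J$, let $P_J$ be the orthogonal projector onto its span, and put $\Delta_i(J)=\|(I-P_J)m_i\|^2$.

*Sampling.* Let $v_1,\dots,v_r$ be leading right singular vectors of $M$, or all of them if there are fewer than $r$. Put $\ell_i=\sum_k|v_k(i)|^2$, so that $\sum_i\ell_i\le r$. Draw $c$ indices independently with probabilities $w_i$, where $w_i>0$ whenever $\Delta_i(J)>0$. Adding them to $J$ gives a set $S$ with
$$\operatorname{err}_S\le\operatorname{tail}_r+Y,\qquad Y\ge0,\qquad\mathbf EY\le\frac1c\sum_i\frac{\Delta_i(J)\,\ell_i}{w_i}.\tag{A.1}$$
Indeed, the vector
$$y_k=P_JMv_k+\frac1c\sum_{\text{draws }i}\frac{v_k(i)}{w_i}(I-P_J)m_i$$
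lies in the selected span and has mean $Mv_k$. Moreover,
$$\Big\|M-\sum_ky_kv_k^*\Big\|_F^2=\operatorname{tail}_r+\sum_k\|y_k-Mv_k\|^2.$$
Take $Y$ to be the last sum, and bound each variance by the second moment.

*Volumes.* Let $G_J=\det(M_{:,J}^*M_{:,J})$ and $e_k=\sum_{|J|=k}G_J$. For $i\notin J$,
$$G_J=\sum_{|I|=|J|}|\det M_{I,J}|^2,\qquad G_{J\cup\{i\}}=G_J\,\Delta_i(J),\qquad e_{r+1}\le e_r\operatorname{tail}_r.\tag{A.2}$$
The inequality holds because $e_k$ is the $k$-th elementary symmetric function of the squared singular values. If $e_r>0$, it follows that
$$\sum_{|J|=r}\frac{G_J}{e_r}\operatorname{err}_J=(r+1)\frac{e_{r+1}}{e_r}\le(r+1)\operatorname{tail}_r.\tag{A.3}$$

*Part 1.* By the Cauchy–Schwarz inequality on each tube, column $j$ of $A(z)$ has squared norm at most $s\|\mathcal A_{:j:}\|_F^2$. So (A.1) with $J=\emptyset$ gives $\mathbf EY\le rs\|\mathcal A\|_F^2/c$ at every $z$. Now average over $z$.

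*Part 2.* Assume $\mathcal A\ne0$. Since $s=1$, the column norms of $A(z)$ do not depend on $z$. Averaging (A.3) over $z$ yields a nonzero slice $j$ whose squared tensor error is $E\le2\|\mathcal A-\mathcal A_1\|_F^2$. If $E=0$, we are done.

Let $E_i$ be the mean of $\Delta_i(\{j\})$ over $z$, so that $\sum_iE_i=E$. By (A.2), $\Delta_i(\{j\})$ is a constant times a sum of squared moduli of 2-nomials. It is therefore at most $2E_i$ at every $z$. With $w_i=E_i/E$, (A.1) gives
$$\mathbf EY\le2E/c\le4\|\mathcal A-\mathcal A_1\|_F^2/c.$$
Take $c=\lceil4/\epsilon\rceil$ and average over $z$. ∎

### A.5. Proof of Theorem 4.2

We start with a robust form of the construction in A.2.

**Lemma A.1.** *Let $f_1,\dots,f_N$ be $(rs)$-nomials with real coefficients, and let $z_1,\dots,z_N\in\mu_n$. Suppose $|f_i(z_i)|\ge\gamma$, and $|f_j(z_i)|\le\delta$ for $j\ne i$, where $\delta>0$. Then there is a real $s$-sparse tensor with $N$ lateral slices such that*
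$$\operatorname{tail}_r(z)\le N\delta^2\ \text{ for all }z,\qquad\operatorname{err}_S(z_i)\ge\frac{\gamma^2}{r+N}\ \text{ whenever }i\notin S.$$

*Proof.* Split $f_j$ among the first $r$ entries of column $j$, with at most $s$ terms in each. Below these rows, place the constant matrix $\delta I_N$. Replacing this block by zero leaves rank at most $r$, which gives the first bound.

Fix $i$. Define $y\in\mathbb C^{r+N}$ by $y_1=\dots=y_r=1$, $y_{r+i}=0$, and $y_{r+j}=-f_j(z_i)/\delta$ for $j\ne i$. Then $y^\top$ annihilates every column of $A(z_i)$ except column $i$, on which it equals $f_i(z_i)$. Since $\|y\|^2\le r+N$, the second bound follows. ∎

Let $P$ be the product of the first $m$ primes, with $m$ maximal subject to $P\le n^{1/13}$. By the prime number theorem,
$$m=(1+o(1))\frac{\log n}{13\log\log n}.$$
For each set $K$ of $d$ of these primes, put
$$f_K(z)=\prod_{p\in K}(1-z^{P/p}),$$
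regarded as a function on the whole unit circle. There are $N=\binom md\le2^m\le P$ such polynomials, each with at most $2^d\le rs$ terms.

Let $\zeta_K$ be a root of unity of order $\prod_{p\in K}p$. Then $\zeta_K^{P/p}$ has order $p$ for $p\in K$, and equals $1$ for the other primes dividing $P$. Thus $f_{K'}(\zeta_K)=0$ for $K'\ne K$, while
$$|f_K(\zeta_K)|\ge\prod_{p\in K}2\sin(\pi/p)\ge1/P.$$

Choose $z_K\in\mu_n$ within angle $\pi/n$ of $\zeta_K$. Passing from $\zeta_K$ to $z_K$ changes each $f_{K'}$ by at most $\delta=\pi d2^dP/n$. For large $n$ we have $\delta\le1/(2P)$, so Lemma A.1 applies with $\gamma=1/(2P)$.

If any slice is omitted, (2.1) shows that the squared error is at least $\gamma^2/(n(r+N))$. On the other hand, $\|\mathcal A-\mathcal A_r\|_F^2\le N\delta^2$. The ratio of these two bounds is
$$\frac{n}{4\pi^2d^24^dP^4N(r+N)}=\Omega_{r,s}(n/P^6)=\Omega_{r,s}(n^{7/13}),$$
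which exceeds $\sqrt n$ for large $n$. So all $\binom md$ slices are required. ∎

### A.6. Proof of Lemma 4.3

*General $q$.* Form $Q\subset\mathbb Z_n$ by including each element independently with probability $\min\{1,(q^2/n)^{1/q}\}$. Then
$$\mathbf E|Q|\le q^{2/q}n^{1-1/q}\le2.1\,n^{1-1/q}.$$
Call $a$ *captured* if $Q$ contains a translate of the exponent set of $g_a$. A set of at most $q$ exponents has at least $n/q^2$ pairwise disjoint translates. Hence each $a$ is captured with probability at least $1-1/e$.

Translating the exponents does not change $|g_a(z)|$. So for captured $a$, there is $b_a\in\mathbb C^Q$ with $|g_a(z)|=|b_a^\top x(z)|$, where $x(z)=(z^t)_{t\in Q}$. Dropping the uncaptured terms from the denominator shows that $\sigma_a$ is at most the leverage score of row $a$ in the matrix with rows $b_a^\top$. These scores sum to at most $|Q|$. Taking expectations gives
$$(1-1/e)\sum_a\sigma_a\le2.1\,n^{1-1/q},$$
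which proves the first bound.

*The case $q=2$.* Put $L=2(\lfloor\log_2n\rfloor+1)$. We claim that any list $h_1,\dots,h_L$ of 2-nomials has a member with
$$|h_a(z)|^2\le L\sum_{b\ne a}|h_b(z)|^2\quad\text{for all }z.\tag{A.4}$$

Let $t_a$ be the difference of the two exponents of $h_a$, with $t_a=0$ for a monomial. Since $2^{L/2}>n$, each half of the list has two different subsets with equal sums of the $t_a$ modulo $n$. So each half contains a nonempty relation $\sum\pm t_a=0$.

View the two relations as closed walks from $0$ in $\mathbb Z_n$. If they have $k$ steps in total, they visit at most $k-1$ points. Multiply each of the $k$ polynomials involved by a power of $z$, so that its exponents are the endpoints of its step. The results are linearly dependent. Isolating a coefficient of largest modulus and applying the Cauchy–Schwarz inequality gives (A.4).

Now discard the indices with $\sigma_a=0$, and put $\Sigma=\sum_a\sigma_a$, $F=\sum_a|g_a|^2$ and $h_a=g_a/\sqrt{\sigma_a}$. Choose $z_a$ with $|h_a(z_a)|^2=F(z_a)>0$. Draw $2L$ indices independently with probabilities $\sigma_a/\Sigma$. At any fixed $z$, one draw $b$ satisfies $\mathbf E|h_b(z)|^2=F(z)/\Sigma$.

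Call a draw $a$ *bad* if the sum of $|h_b(z_a)|^2$ over the other draws is at least $F(z_a)/L$. By Markov's inequality, this has probability at most $2L^2/\Sigma$. If $\Sigma\ge4L^2$, some outcome has $L$ draws that are not bad, and these contradict (A.4). Hence $\Sigma<4L^2$. ∎

### A.7. Proof of Theorem 4.4

Apply the notation of A.4 to $M=A(z)$. For $|J|=k$, put $V_z(J)=G_J(z)/e_k(z)$, with $0/0=0$, and $\bar V(J)=\max_zV_z(J)$. By the first identity in (A.2), applied to the family of all $k\times k$ minors,
$$\sum_{|J|=k}\bar V(J)\le\sigma(q_k,n).\tag{A.5}$$

Suppose that, for some of the frequencies $z$, we are given a family $\mathcal G_z$ of $k$-sets with $V_z(\mathcal G_z)\ge1/2$. A $k$-set drawn in proportion to $\bar V$ lies in $\mathcal G_z$ with probability at least $1/(2\sigma(q_k,n))$. By a union bound, there is a list of
$$\lceil2\sigma(q_k,n)\ln(2n)\rceil\tag{A.6}$$
sets that meets every $\mathcal G_z$.

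If $A(z)$ has rank $k$ with $1\le k\le r$, let $\mathcal G_z$ consist of its column bases. Any of them gives zero error. If $A(z)$ has rank greater than $r$, we use a family of $r$-sets specified below. Let $S_0$ be the union of all listed sets for $k=1,\dots,r$. By (A.6),
$$|S_0|=O(r^2\sigma(q_r,n)\log n).$$

*Part 2.* At frequencies of rank greater than $r$, let $\mathcal G_z$ consist of the $r$-sets $J$ with $\operatorname{err}_J(z)\le2(r+1)\operatorname{tail}_r(z)$. By (A.3) and Markov's inequality, $V_z(\mathcal G_z)\ge1/2$. If $rs=2$, then $q_r=2$. So Lemma 4.3 gives $|S_0|=O(\log^3n)$.

*Part 1.* We may assume that some frequency has rank greater than $r$, since otherwise $S_0$ is exact. Define
$$u_i=\sum_{|K|=r+1,\ K\ni i}\bar V(K),\qquad U=\sum_iu_i,\qquad w_i=u_i/U.$$
By (A.5), $U\le(r+1)\sigma(q_{r+1},n)$. At a frequency of rank greater than $r$, (A.2) gives
$$\sum_{|J|=r}V_z(J)\Delta_i(J)=\frac{e_{r+1}}{e_r}\sum_{|K|=r+1,\ K\ni i}V_z(K)\le u_i\operatorname{tail}_r(z).$$
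In particular, $\Delta_i(J)=0$ whenever $w_i=0$ and $V_z(J)>0$.

Let $\mathcal G_z$ consist of the $r$-sets $J$ with $V_z(J)>0$ and
$$\sum_i\frac{\Delta_i(J)\,\ell_i}{w_i}\le2rU\operatorname{tail}_r(z).$$
The left side has mean at most $rU\operatorname{tail}_r(z)$ under $V_z$, so $V_z(\mathcal G_z)\ge1/2$. Thus $S_0$ contains a member of $\mathcal G_z$ for each such $z$.

Now draw a batch of $\lceil4rU/\epsilon\rceil$ indices from $w$. By (A.1) and Markov's inequality, adding it to $S_0$ gives error at most $(1+\epsilon)\operatorname{tail}_r(z)$ at a fixed $z$ with probability at least $1/2$. With $\lceil\log_2(2n)\rceil$ independent batches, every $z$ is served by some batch with probability at least $1/2$. The union of $S_0$ and all batches has size
$$O(r^2\epsilon^{-1}\sigma(q_{r+1},n)\log n),$$
and Lemma 4.3 completes the proof. ∎

### A.8. Proof of Proposition 4.5

Put $h=\lfloor\sqrt{\log n}\rfloor$ and $M=6\lfloor n^{1/(h+1)}/6\rfloor$. By Theorem 2.3, choose
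$$N=\lfloor\exp(c_0(\log h)^2/\log\log h)\rfloor$$
sets $X_j\subset\{0,\dots,h-1\}$. Since $\log M\sim\sqrt{\log n}$, both $N$ and $h$ are $M^{o(1)}$. Define
$$t_j=\sum_{a\in X_j}M^a,\qquad\theta_i=\frac16\sum_{b\in X_i}M^{-b},\qquad f_j(z)=\sum_{k=0}^5z^{kt_j}.$$

Expand the product $t_j\theta_i$. The terms with $a>b$ are integers, because $6\mid M$. Those with $a=b$ sum to $|X_i\cap X_j|/6$. Those with $a<b$ sum to at most $h/(3M)$.

Round $\theta_i$ to the nearest multiple $\theta_i'$ of $1/n$, and put $z_i=\exp(2\pi\sqrt{-1}\,\theta_i')$. Rounding changes $t_j\theta_i$ by at most $M^h/(2n)\le1/(2M)$. Therefore $t_j\theta_i'$ is within $h/M$ of $|X_i\cap X_j|/6$ modulo $1$.

Consequently $f_j(z_i)$ is within $\delta=30\pi h/M$ of $6$ if $i=j$, and within $\delta$ of $0$ otherwise. For large $n$, Lemma A.1 applies with $\gamma=1$. Since $(r+N)N\delta^2=M^{-2+o(1)}$, omitting slice $i$ gives
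$$\operatorname{err}_S(z_i)\ge\frac1{r+N}>2N\delta^2\ge2\operatorname{tail}_r(z_i).$$
So all $N$ slices are required. ∎
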